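\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{An Elementary Proof of the Orbit Asymptotics in Priority Retrial Queues with Type-1 Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Walraevens, Claeys and Phung-Duc on the orbit size in a stable two-class $M/G/1$ priority retrial queue. Both classes have the same service time distribution, which is of type 1: it is light-tailed and its transform diverges at the abscissa of convergence. The theorem gives the exact asymptotics of the orbit distribution in a retrial regime, in a priority regime and on the boundary between them. Our proof uses a variable in which all generating functions are explicit, so that one Taylor expansion yields the three regimes. A level-crossing identity then leaves a single function to invert, and Cauchy's inequality suffices for that. We recover all constants and singular expansions without the general theorems of singularity analysis. Uniqueness of the dominant singularity, which the original proof assumes, is obtained along the way.
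\end{abstract}

\section{Introduction}

In a retrial queue, a blocked customer leaves for an orbit and comes back after a random delay. In a priority retrial queue only one class of customers does so. The other class waits in line and is therefore served first, as handover calls are served before fresh calls in a cellular network. The probability generating function (PGF) of the orbit size in the $M/G/1$ version of this model is known \cite{Choi_Park90,Choi_Chang99}. It involves the exponential of an integral of an implicitly defined function, so the tail of the distribution cannot be read off from it.

Each of the two mechanisms affects the tail in its own way. For the single-class retrial queue with light-tailed service times, Kim, Kim and Ko \cite{Kim07} found geometric decay multiplied by a power that depends on the retrial rate. For priority queues without retrials, Abate and Whitt \cite{Abate97} showed that the low-priority waiting time has an exponential tail in one part of the parameter space and a non-exponential tail in another; see \cite{Li_Zhao11} for queue lengths in the Markovian case.

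Walraevens, Claeys and Phung-Duc \cite{WCP} treated both mechanisms together. Their main result (Theorems 1--3 and Corollaries 1--3 of \cite{WCP}) concerns a stable system whose service times are of type 1, a light-tail condition recalled in Section \ref{approach}. It states that the probability of $n$ customers in orbit behaves as $c\,n^{\gamma}\zeta^{-n}$. The exponent $\gamma$ is positive and depends on the retrial rate in the \textit{retrial regime}, equals $-3/2$ in the \textit{priority regime}, and equals $-1/2$ in the \textit{boundary regime}. Their proof, the only one we know of, derives singular expansions of six functions in succession, five of them in three cases. It draws on the smooth implicit-function schema, singular integration, composition schemas and the transfer theorem of \cite{Flajolet09}, and it assumes that there is only one dominant singularity. Power-law service times are the subject of separate results in \cite[Section 5]{WCP} and in the work of Liu and Zhao \cite{Liu_Zhao18,Liu_Zhao19}; we do not consider those here.

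In this paper, we prove the type-1 result in full from the known PGFs, using only elementary complex analysis. The point is that the implicit equation can be solved explicitly in the opposite direction. We therefore do all calculations on explicit functions and substitute the implicit one just once, at the end. Section \ref{model} recalls the model and reduces the three distributions of interest to one. Section \ref{approach} proves the inversion lemma that we need. Section \ref{main} contains the proof, checks that the constants are those of \cite{WCP}, and discusses special cases.

The individual tools are classical. The change of variable comes from the study of the $M/G/1$ busy period, and Abate and Whitt \cite{Abate97} use it, together with the Pollaczek--Khinchine formula, for priority queues without retrials. Level crossing is standard for retrial queues \cite{Falin97}, and the inversion lemma is a form of Darboux's method \cite{Darboux78}. Our contribution is to combine them into a short proof of this theorem.

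\section{Model and Preliminary Results} \label{model}

Customers of classes I and II arrive at a single server in independent Poisson streams with rates $\lambda_1,\lambda_2>0$. An arrival that finds the server free starts service. Otherwise it joins an unlimited queue if it is of class I, and an unlimited orbit if it is of class II. After each service, the server takes a customer from the queue if there is one. Each customer in orbit retries at rate $\nu>0$ until it finds the server free. Service times are independent copies of a positive random variable $S$ with mean $b$ and Laplace--Stieltjes transform $B^*(s)$. We write
\[
\lambda=\lambda_1+\lambda_2,\qquad \rho=\lambda b,\qquad \beta=\lambda_2/\nu,
\]
and assume $\rho<1$ throughout.

Let $q(n)$ and $r(n)$ be the stationary probabilities that $n$ customers are in orbit and that the server is free or busy, respectively. Put $p_2(n)=q(n)+r(n)$, and denote the generating functions by $Q$, $R$ and $P_2=Q+R$. Our starting point is the same as that of \cite{WCP}. By \cite{Choi_Park90} and \cite[Theorem 4.1]{Choi_Chang99}, for $|z|<1$,
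\begin{equation}
Q(z)=(1-\rho)\exp\left(\frac{\lambda}{\nu}\int_1^z f(x)\,dx\right),\quad
R(z)=\frac{\lambda}{\lambda_2}f(z)Q(z),\quad
f(z):=\frac{1-h(z)}{h(z)-z}, \label{pgf}
\end{equation}
where $h(z)$ is the unique solution in the open unit disc of
\begin{equation}
h(z)=B^*\big(\lambda_1(1-h(z))+\lambda_2(1-z)\big). \label{h}
\end{equation}
Differentiation of the first formula in \eqref{pgf} gives
\begin{equation}
Q'(z)=\beta R(z),\qquad\text{that is,}\qquad n\nu\, q(n)=\lambda_2\, r(n-1)\quad(n\geq1). \label{crossing}
\end{equation}
This equates the rates at which the orbit size moves from $n$ to $n-1$ and back. Because of it, only $R$ has to be inverted.

\section{Problem Statement and Approach} \label{approach}

We seek the asymptotics of $q(n)$, $r(n)$ and $p_2(n)$ as $n\to\infty$, and the behavior of their generating functions at the dominant singularity. Let
\[
M(t)=B^*(-t)=\mathrm{E}[e^{tS}],
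\]
and let $R_{B^*}$ be the supremum of the real $t$ for which this expectation is finite. Then $M$ is analytic for $\re t<R_{B^*}$. Following \cite{Abate97,WCP}, the service time distribution is of \textit{type 1} if $0<R_{B^*}\leq\infty$ and $M(t)\to\infty$ as $t\uparrow R_{B^*}$.

We will show that $R$ is analytic in a half-plane $\re z<\zeta$ and has a \textit{convergent} expansion in powers of $\zeta-z$. Such a function is easy to invert by Darboux's method (cf.\ \cite[Section VI.11]{Flajolet09}). All powers below are principal values, and $[z^n]F$ is the $n$-th Taylor coefficient of $F$ at $0$.

\begin{lemma} \label{darboux}
Let $\zeta>0$ and let $F$ be analytic for $\re z<\zeta$. Suppose that, for $z$ in this half-plane close to $\zeta$,
\begin{equation}
F(z)=d+C(\zeta-z)^{-\alpha}\,g\big((\zeta-z)^{1/m}\big), \label{form}
\end{equation}
where $d$ and $C\neq0$ are constants, $m\in\{1,2\}$, $\alpha>-1$, $\alpha\neq0$, and $g$ is analytic at $0$ with $g(0)=1$. Then
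\[
[z^n]F\sim\frac{C}{\Gamma(\alpha)}\,n^{\alpha-1}\zeta^{-n-\alpha}\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
Expanding $g$ gives a convergent series $F(z)-d=\sum_{j\geq0}c_j(\zeta-z)^{j/m-\alpha}$ with $c_0=C$. Subtract from $F-d$ the finitely many terms whose exponent is less than $2$, and call the result $F_0$. By termwise differentiation, $F_0''$ is bounded near $\zeta$. Every other point of the disc $|z|\leq\zeta$ lies in the open half-plane, so $F_0''$ is bounded on $|z|<\zeta$. Cauchy's inequality for $F_0''$ gives $[z^n]F_0=O(n^{-2}\zeta^{-n})$. For the subtracted terms, the binomial theorem and Euler's limit formula for $\Gamma$ give
\[
[z^n](\zeta-z)^{-\gamma}=\frac{\gamma(\gamma+1)\cdots(\gamma+n-1)}{n!}\,\zeta^{-n-\gamma}
=\Big(\frac1{\Gamma(\gamma)}+o(1)\Big)n^{\gamma-1}\zeta^{-n-\gamma}
\]
for every real $\gamma$. Hence the term $j=0$ dominates the other subtracted terms. It also dominates $F_0$, because $\alpha-1>-2$.
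\end{proof}

\section{Type-1 Service Time Distributions} \label{main}

From now on the service time distribution is of type 1.

\subsection{An Explicit Parametrization}

We take $t=\lambda_1(h(z)-1)+\lambda_2(z-1)$ as the independent variable. Equation \eqref{h} then reads $h=M(t)$, and so $z=Z(t)$, where
\[
Z(t):=1+\frac{t-\lambda_1(M(t)-1)}{\lambda_2},\qquad Z'(t)=\frac{1-\lambda_1M'(t)}{\lambda_2}.
\]
We also use the two functions
\[
K(t):=\lambda\int_0^\infty e^{tx}\,\mathrm{P}[S>x]\,dx,\qquad W(t):=\frac{K(t)}{1-K(t)},
\]
which are familiar from the Pollaczek--Khinchine formula. Integration by parts and the definition of $Z$ give
\begin{equation}
\lambda(M(t)-1)=tK(t),\qquad \lambda_2(Z(t)-M(t))=t(1-K(t)). \label{identities}
\end{equation}

The functions $K$ and $\lambda_1M'$ have positive derivatives on $(-\infty,R_{B^*})$, and their values at $0$ are $\rho<1$ and $\lambda_1b<1$. Both tend to infinity as $t\uparrow R_{B^*}$. For $K$, this follows from \eqref{identities} if $R_{B^*}<\infty$ and from the integral otherwise. For $M'$, it follows from the convexity bound $\lambda M'(t)\geq K(t)$, $t\geq0$. There are thus unique $t^*,t_h\in(0,R_{B^*})$ with
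\[
K(t^*)=1,\qquad \lambda_1M'(t_h)=1.
\]
The function $Z$ increases strictly on $[0,t_h]$, with $Z(0)=1$, $Z'(t_h)=0$ and $Z''(t_h)<0$. We put
\[
\tau=\min(t^*,t_h),\qquad \zeta=Z(\tau)>1,\qquad R_h=Z(t_h).
\]
We speak of the \textit{retrial}, \textit{boundary} or \textit{priority regime} according as $t^*<t_h$, $t^*=t_h$ or $t^*>t_h$.

For $\re t<\tau$ we have $|K(t)|\leq K(\re t)<1$. The explicit functions
\begin{equation}
\Phi(t):=(1-\rho)\exp\left(\beta\int_0^tW(s)Z'(s)\,ds\right),\qquad \Psi(t):=W(t)\Phi(t) \label{Phi}
\end{equation}
are therefore analytic in that half-plane. The next lemma says that they are $Q$ and $R$ in the new variable.

\begin{lemma} \label{global}
For $\re z<R_h$, the equation $Z(t)=z$ has exactly one solution $t=T(z)$ with $\re t<t_h$. The function $T$ is analytic, and $\re T(z)<\tau$ when $\re z<\zeta$. For $|z|<1$,
\begin{equation}
h(z)=M(T(z)),\qquad Q(z)=\Phi(T(z)),\qquad R(z)=\Psi(T(z)). \label{param}
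\end{equation}
These formulas continue $h$ analytically to $\re z<R_h$, and $Q$ and $R$ to $\re z<\zeta$.
\end{lemma}

\begin{proof}
The solutions of $Z(t)=z$ are the fixed points of
\[
t\mapsto\lambda_1(M(t)-1)+\lambda_2(z-1).
\]
Let $0\leq\sigma<t_h$ and $\re z<Z(\sigma)$. On the half-plane $\re t\leq\sigma$, the real part of this map is at most $\lambda_1(M(\sigma)-1)+\lambda_2(Z(\sigma)-1)=\sigma$, and the modulus of its derivative is at most $\lambda_1M'(\sigma)<1$. The map is thus a contraction of the half-plane and has exactly one fixed point $T(z)$ there. The iterates starting from $0$ are analytic in $z$ and converge locally uniformly, so $T$ is analytic. Letting $\sigma\uparrow t_h$ and $\sigma\uparrow\tau$ proves the claims on $T$.

If $|z|<1$, then $t=\lambda_1(h(z)-1)+\lambda_2(z-1)$ has negative real part and satisfies $M(t)=h(z)$ by \eqref{h}. Hence $t=T(z)$. Dividing the two identities \eqref{identities} gives $(\lambda/\lambda_2)f(z)=W(T(z))$. Since $T(1)=0$, the substitution $x=Z(s)$ turns \eqref{pgf} into \eqref{param}.
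\end{proof}

Our regimes are those of \cite{WCP}. Indeed, $T(Z(t))=t$ on $[0,t_h)$ by uniqueness, so $h(Z(t))=M(t)$, and this extends to $t_h$ by continuity. As $t\uparrow t_h$ we get $h'(Z(t))=M'(t)/Z'(t)\to\infty$, so $R_h$ is the dominant singularity of $h$. By \eqref{identities}, the function $h(z)-z$ has a zero $R^*$ in $(1,R_h]$ if and only if $t^*\leq t_h$, and then $R^*=Z(t^*)$. The retrial regime is therefore the case $\zeta=R^*<R_h$, and the boundary regime is the case $\zeta=R^*=R_h$. In the priority regime $\zeta=R_h$ and $R^*$ does not exist.

\subsection{Asymptotic Inversion of $R(z)$}

We first invert $Z$ near $\tau$, by the usual device of extracting a root (cf.\ \cite[Section VI.7]{Flajolet09}). Let
\[
(m,\kappa)=\begin{cases}
\big(1,\ 1/Z'(\tau)\big) & \text{if } t^*<t_h,\\[2pt]
\big(2,\ \sqrt{-2/Z''(\tau)}\,\big) & \text{if } t^*\geq t_h,
\end{cases}
\qquad\qquad a=\frac{\beta Z'(\tau)}{K'(\tau)}.
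\]
Note that $a>0$ if $m=1$ and that $a=0$ if $m=2$.

\begin{lemma} \label{local}
There is a function $v$, analytic at $0$ with $v(0)=1$, such that for real $z<\zeta$ close to $\zeta$,
\[
\tau-T(z)=\kappa\, u\, v(u),\qquad u:=(\zeta-z)^{1/m}.
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $\zeta-Z(t)$ is $((\tau-t)/\kappa)^m$ times an analytic function with value $1$ at $\tau$. Taking the principal $m$-th root of that factor gives $\zeta-Z(t)=U(t)^m$, where $U$ is analytic at $\tau$, $U(\tau)=0$, $U'(\tau)=-1/\kappa$, and $U(t)>0$ for real $t$ just below $\tau$. So $U$ has an analytic local inverse of the form $u\mapsto\tau-\kappa uv(u)$. As $z\uparrow\zeta$ we have $T(z)\uparrow\tau$, and hence $U(T(z))=(\zeta-z)^{1/m}$ for $z$ close enough to $\zeta$.
\end{proof}

We can now prove the main result. Values of functions at $z=\zeta$ are understood as limits.

\begin{theorem} \label{theorem_R}
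Let $\lambda_1,\lambda_2,\nu>0$ and $\rho<1$, and let the service time distribution be of type 1. For some $\delta>0$, the functions $Q$, $R$ and $P_2$ continue analytically to
\[
\Omega=\{z:\re z<\zeta\}\cup\{z:|z-\zeta|<\delta,\ z\notin[\zeta,\infty)\}.
\]
As $z\to\zeta$ in $\Omega$, the product $(\zeta-z)^aQ(z)$ has a limit $L\in(0,\infty)$. For $z\in\Omega$ close to $\zeta$,
\begin{equation}
R(z)=d+C(\zeta-z)^{-\alpha}\,g\big((\zeta-z)^{1/m}\big), \label{expansion}
\end{equation}
where $g$ is analytic at $0$, $g(0)=1$, and
\begin{align*}
\alpha&=\frac{a+1}{m}, & C&=\frac{L}{\kappa K'(\tau)}, & d&=0 && \text{if } t^*\leq t_h,\\
\alpha&=-\frac12, & C&=-\frac{L\kappa K'(\tau)}{(1-K(\tau))^2}, & d&=R(\zeta) && \text{if } t^*>t_h.
\end{align*}
\end{theorem}

\begin{proof}
If $t^*\leq t_h$, then $W$ has a simple pole at $\tau$, with $W(t)\sim1/(K'(\tau)(\tau-t))$. If $t^*>t_h$, then $W$ is analytic at $\tau$ and $a=0$. In both cases
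\[
\beta W(t)Z'(t)-\frac{a}{\tau-t}
\]
is analytic at $\tau$. By \eqref{Phi}, this is the logarithmic derivative of $G(t):=(\tau-t)^a\Phi(t)$. Hence $G$ extends analytically to $\tau$, and $G(\tau)>0$. For $\Psi=W\Phi$ it follows that
\begin{align*}
\Psi(t)&=(\tau-t)^{-a-1}\psi(t), & \psi(\tau)&=G(\tau)/K'(\tau) && \text{if } t^*\leq t_h,\\
\Psi(t)&=\Psi(\tau)+(\tau-t)\psi(t), & \psi(\tau)&=-G(\tau)W'(\tau) && \text{if } t^*>t_h,
\end{align*}
with $\psi$ analytic at $\tau$. In the second line we used that $\Phi=G$ and that $\Phi'=\beta WZ'\Phi$ vanishes at $\tau=t_h$. Since $W'=K'/(1-K)^2$, we have $\psi(\tau)\neq0$ in both lines.

Now substitute $\tau-t=\kappa uv(u)$ from Lemma \ref{local}, and put $L=\kappa^{-a}G(\tau)$. We have $u^{-a}=(\zeta-z)^{-a}$, because $a=0$ unless $m=1$. For real $z$ just below $\zeta$, \eqref{param} thus gives \eqref{expansion} with the stated constants, and also
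\[
Q(z)=L(\zeta-z)^{-a}g_0(u),
\]
with $g_0$ analytic at $0$ and $g_0(0)=1$. The right sides of these two formulas are analytic in a small disc around $\zeta$ slit along $[\zeta,\infty)$. By the identity theorem, they agree with $R$ and $Q$ on the left half of that disc, and so they provide the continuation to $\Omega$.
\end{proof}

\begin{corollary} \label{corollary_r}
Under the assumptions of Theorem \ref{theorem_R},
\[
r(n)\sim\frac{C}{\Gamma(\alpha)}\,n^{\alpha-1}\zeta^{-n-\alpha}\qquad\text{as }n\to\infty.
\]
The exponent $\alpha-1$ equals $a$, $-1/2$ and $-3/2$ in the retrial, boundary and priority regimes, respectively.
\end{corollary}

\begin{proof}
Apply Lemma \ref{darboux} to \eqref{expansion}.
\end{proof}

\subsection{Asymptotic Inversion of $Q(z)$ and $P_2(z)$}

The remaining statements follow from the level-crossing identity.

\begin{corollary} \label{corollary_q}
Under the assumptions of Theorem \ref{theorem_R}, as $n\to\infty$,
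\[
q(n)\sim\frac{\beta C}{\Gamma(\alpha)}\,n^{\alpha-2}\zeta^{-n-\alpha+1},\qquad p_2(n)\sim r(n).
\]
Each of $Q$, $R$ and $P_2$ has $\zeta$ as its only dominant singularity. As $z\to\zeta$ in $\Omega$, with $y=\zeta-z$,
\[
Q(z)=\begin{cases}
Ly^{-a}(1+O(y)) & \text{if } t^*<t_h,\\
L-2\beta Cy^{1/2}+O(y) & \text{if } t^*=t_h,\\
L-\beta R(\zeta)y-\frac23\beta Cy^{3/2}+O(y^2) & \text{if } t^*>t_h.
\end{cases}
\]
Moreover, $P_2(z)\sim Cy^{-\alpha}$ if $t^*\leq t_h$, and $P_2(z)-P_2(\zeta)\sim Cy^{1/2}$ if $t^*>t_h$.
\end{corollary}

\begin{proof}
By \eqref{crossing}, $q(n)=\beta r(n-1)/n$. Corollary \ref{corollary_r} then gives the formula for $q(n)$, and also $q(n)=o(r(n))$. All three series therefore have radius of convergence $\zeta$, and $\Omega$ contains every point of the circle $|z|=\zeta$ other than $\zeta$. The first expansion of $Q$ was found in the proof of Theorem \ref{theorem_R}. The other two follow by integrating $Q'=\beta R$ from $\zeta$ to $z$, using \eqref{expansion}. Adding \eqref{expansion} gives the statements on $P_2$.
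\end{proof}

If $\re z\geq\zeta$, then $|z-\zeta|^2\leq|z|^2-\zeta^2$. So $\Omega$ contains the disc $|z|^2<\zeta^2+\delta^2$ slit along $[\zeta,\infty)$. In particular, the expansions hold in a $\Delta$-domain, as they are meant to in \cite{WCP}.

\subsection{The Constants}

The proof is complete. For comparison with \cite{WCP}, we rewrite $a$, $C$ and $L$ in terms of the constants used there. Each of these is needed only in the regimes where it appears below:
\begin{align*}
c^{(1)}&=\frac{(\zeta-1)(1-\lambda_1M'(\tau))}{\lambda M'(\tau)-1}, &
c^{(2)}&=\frac{(\zeta-1)c_h}{(\zeta-h(\zeta))^2},\\
c^{(3)}&=\frac{\zeta-1}{c_h}, &
c_h&=\sqrt{\frac{2\lambda_2}{\lambda_1^3M''(\tau)}}.
\end{align*}
Here $\tau=\lambda_1(h(\zeta)-1)+\lambda_2(\zeta-1)$, which equals $\lambda(\zeta-1)$ if $t^*\leq t_h$.

Differentiation of \eqref{identities} gives $\tau K'(\tau)=\lambda M'(\tau)-K(\tau)$. In the retrial regime $K(\tau)=1$, so
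\[
\frac1{\kappa K'(\tau)}=\frac{Z'(\tau)}{K'(\tau)}=\frac{\lambda}{\lambda_2}c^{(1)},\qquad a=\frac{\lambda}{\nu}c^{(1)}.
\]
In the other two regimes $M'(\tau)=1/\lambda_1$ and $\kappa=\lambda_1c_h$, so
\[
\tau^2\kappa K'(\tau)=\lambda c_h\big(\tau-\lambda_1(h(\zeta)-1)\big)=\lambda\lambda_2(\zeta-1)c_h.
\]
We insert $\tau=\lambda(\zeta-1)$ in the boundary regime, and $\tau(1-K(\tau))=\lambda_2(\zeta-h(\zeta))$ in the priority regime. Altogether,
\[
C=\frac{\lambda}{\lambda_2}L\cdot\begin{cases}
c^{(1)} & \text{if } \zeta=R^*<R_h,\\
c^{(3)} & \text{if } \zeta=R^*=R_h,\\
-c^{(2)} & \text{if } \zeta=R_h \text{ and } R^* \text{ does not exist}.
\end{cases}
\]
In the last two cases $L=Q(\zeta)$. In the first, we multiply \eqref{pgf} by $(\zeta-z)^a=(\zeta-1)^a\exp(-\int_1^za\,dx/(\zeta-x))$ and let $z\uparrow\zeta$ to find
\[
L=(1-\rho)(\zeta-1)^a\exp\left(\frac{\lambda}{\nu}\int_1^\zeta\Big(f(x)-\frac{c^{(1)}}{\zeta-x}\Big)dx\right),
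\]
which is the constant $c_Q^{(1)}$ of \cite{WCP}.

With these values, and with $\Gamma(1+a)=a\Gamma(a)$, $\Gamma(1/2)=\sqrt\pi$ and $\Gamma(-1/2)=-2\sqrt\pi$, Theorem \ref{theorem_R} and its corollaries become Theorems 1--3 and Corollaries 1--3 of \cite{WCP}. For instance,
\[
p_2(n)\sim\frac{\lambda}{\lambda_2}\cdot\begin{cases}
\dfrac{c^{(1)}L}{\Gamma(1+a)}\,n^{a}\,\zeta^{-n-1-a} & \text{in the retrial regime},\\[10pt]
\dfrac{c^{(3)}Q(\zeta)}{\sqrt\pi}\,n^{-1/2}\,\zeta^{-n-1/2} & \text{in the boundary regime},\\[10pt]
\dfrac{c^{(2)}Q(\zeta)}{2\sqrt\pi}\,n^{-3/2}\,\zeta^{-n+1/2} & \text{in the priority regime}.
\end{cases}
\]

\subsection{Special Cases}

The two special cases in \cite[Corollaries 4 and 5]{WCP} need no further argument. We keep the assumptions $\rho<1$ and type-1 service times.

For $\lambda_1=0$, the model is the classical retrial queue. Then $Z$ is linear and $T(z)=\lambda_2(z-1)$. The proof applies with $t_h=R_h=\infty$, and only the retrial regime occurs, in agreement with \cite{Kim07}.

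For $\nu=\infty$, the model is the ordinary non-preemptive priority queue, and \eqref{pgf} holds with $Q\equiv1-\rho$. The proofs of Theorem \ref{theorem_R} and Corollary \ref{corollary_r} apply with $\beta=0$, so that $a=0$ and $L=1-\rho$ in every regime. Since $p_2(n)=r(n)$ for $n\geq1$, the last display remains valid. No interchange of the limits in $n$ and $\nu$ is involved.

\subsection{Observations and Discussion}

The parametrization also explains the form of the result.

\begin{itemize}
\item The regime is decided by which of the increasing functions $K$ and $\lambda_1M'$ reaches $1$ first. Neither involves $\nu$, so the regime and the decay rate $\zeta$ do not depend on the retrial rate.
\item The retrial rate enters the exponent only through the residue of $\beta WZ'$ at $\tau$. In the boundary regime, the zero of $Z'$ cancels the pole of $W$. This is why the exponent there does not depend on $\nu$, although $R$ is unbounded near $\zeta$.
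\item For exponential service times with rate $\mu$, we have $t^*=\mu-\lambda$ and $t_h=\mu-\sqrt{\lambda_1\mu}$. The retrial regime is then the region $\lambda^2>\lambda_1\mu$. This agrees with the criterion in \cite{Li_Zhao11,WCP}, which is the sign of
\[
\lambda_2\mu-\big(\lambda+\mu-2\sqrt{\lambda_1\mu}\big)\sqrt{\lambda_1\mu}=t_h(t_h-t^*).
\]
\end{itemize}

\end{document}
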